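\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Lnorm}[1]{\left\Vert #1\right\Vert_{\mathsf{L}^2}}
\newcommand{\wnorm}[1]{\left| #1\right|_{\mathrm{w}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the iteration complexity of sample-optimal stochastic convex optimization with multiplicative noise and stable Hessians}
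\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jofr\'e and Thompson asked how few iterations a stochastic approximation method needs if its oracle complexity must remain near optimal. Under multiplicative noise they attained the deterministic bound of $\mathcal{O}(\epsilon^{-1/2})$ iterations with $\Ot(\epsilon^{-2})$ sampled gradients. We show that the same budget also pays for learning curvature, and we answer their question, up to logarithms, for several classes of objectives. An iteration is one batch of gradient calls on fresh samples. The noise is Lipschitz in mean square and may be heavy-tailed (with finite second moment). For quadratic objectives we determine the trade-off between iterations and oracle calls for every upper envelope of the eigenvalues. With $\Ot(\epsilon^{-2})$ calls, the optimal number of iterations is $\min\{\epsilon^{-1/2},d^{1/4}\}$ in dimension $d$, $\epsilon^{-1/4}$ if the Hessian has bounded Frobenius norm, and $\epsilon^{-1/6}$ if it has bounded trace. If the sampled gradients are differentiable in mean square and each sample may be used twice, the same orders hold for quasi-self-concordant objectives. In that setting the optimal orders are $\epsilon^{-2/7}$ for Lipschitz Hessians of bounded Frobenius norm, and $\epsilon^{-1/5}$ for Lipschitz third derivatives and Hessians of bounded trace. These are the rates of optimal methods with exact second and third derivatives. The lower bounds hold for all randomized methods, with bounded query points in the last two cases. In the Frobenius and trace cases, the upper bounds depend on $d$ only through logarithms and the lower bounds use a dimension polynomial in $1/\epsilon$.
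\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{problem}
g^*:=\min_{x\in X}\{g(x):=f(x)+\varphi(x)\},\qquad f(x):=\esp F(x,\xi).
\end{equation}
The closed convex set $X\subset\re^d$ and the convex regularizer $\varphi:X\to\re$ are known. The function $f:\re^d\to\re$ is convex and twice continuously differentiable. It is accessible only through sampled gradients $\nabla F(x,\xi)$, whose mean is $\nabla f(x)$. We are given $x^0\in X$ and $R>0$ such that some solution $x^*$ belongs to
$$
X_R:=\{x\in X:\Vert x-x^0\Vert\le R\}.
$$
We write $G$ for a bound on the sum of the Lipschitz constants of $f$ and $\varphi$ on $X_R$. It will appear only inside logarithms. The tolerance is $\epsilon\in(0,GR)$.

A \emph{stochastic approximation} (SA) method has two costs. Its \emph{oracle complexity} counts the sampled gradients. Its \emph{iteration complexity} counts the batches in which they are requested, and governs the running time when a batch is processed in parallel. Jofr\'e and Thompson \cite{JT} organized their study of multiplicative noise around the following question.
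\begin{quote}
(\textsf{Q}) Among the methods whose oracle complexity is (near) optimal, how small can the iteration complexity be?
\end{quote}
For smooth convex objectives, they showed that FISTA with growing mini-batches needs $\mathcal{O}(\epsilon^{-1/2})$ iterations and $\mathcal{O}(\epsilon^{-2}\ln^2\epsilon^{-1})$ oracle calls. The first bound is optimal for deterministic first-order methods, and this is the usual benchmark for (\textsf{Q}).

A mini-batch method spends all the calls of an iteration at one point. It could instead spread them over many points, learn something about the Hessian, and use it as a preconditioner. How much can be learned is limited by the noise and by the budget. We determine this limit. The model is the following.

\begin{assump}[Iterations and i.i.d.\ sampling]\label{as:sampling}
At each iteration the method chooses a nonempty finite list of points of $\re^d$ and assigns each of them to one of the i.i.d.\ samples drawn afresh for that iteration. These choices depend only on earlier answers and on internal randomness. The method then receives $\nabla F(x,\xi)$ for every chosen pair $(x,\xi)$. Each pair counts as one oracle call.
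\end{assump}

Computations that do not involve the oracle are not counted. Bounds on the numbers of iterations and calls must hold on every run. A method \emph{solves} an instance if its output $\widehat x\in X$ satisfies $g(\widehat x)-g^*\le\epsilon$ with probability at least $3/4$.

\subsection{Oracle and curvature assumptions}

Let $\zeta(x,\xi):=\nabla F(x,\xi)-\nabla f(x)$ be the oracle's error, and write $\Lnorm{u}:=(\esp\Vert u\Vert^2)^{1/2}$.

\begin{assump}[Multiplicative noise]\label{as:noise}
There are $\sigma_*,\sigma_L\ge0$ such that
\begin{equation}\label{eq:noise}
\Lnorm{\zeta(x^*,\xi)}\le\sigma_*,\qquad \Lnorm{\zeta(x,\xi)-\zeta(y,\xi)}\le\sigma_L\Vert x-y\Vert\quad\forall x,y\in\re^d.
\end{equation}
Moreover, $F(\cdot,\xi)$ is twice differentiable and, for some $L'>0$, all $x\in X_R$ and all $\Vert v\Vert\le R$,
\begin{equation}\label{eq:diff}
\Lnorm{\nabla F(x+v,\xi)-\nabla F(x,\xi)-\nabla^2F(x,\xi)v}\le L'\Vert v\Vert^2 .
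\end{equation}
\end{assump}

If $\nabla F(\cdot,\xi)$ is $\mathsf{L}(\xi)$-Lipschitz, the second inequality in \eqref{eq:noise} holds with $\sigma_L^2=\esp\,\mathsf{L}(\xi)^2$. This is the model that motivates \cite{JT}, although their analysis uses only the resulting bound on the growth of the variance. We assume no moment above the second. The constant $L'$ fixes a finite-difference step and does not enter any complexity bound. We put
$$
\mu:=\frac{\epsilon}{R^2},\qquad N_*:=\frac{(\sigma_*+\sigma_LR)^2R^2}{\epsilon^2}.
$$
Order $N_*$ oracle calls are necessary (Remark \ref{rem:oracle}).

The next two assumptions describe the size of the Hessian and the speed at which it varies. We denote by $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$ the eigenvalues of $H\succeq0$, with $\lambda_k(H):=0$ for $k>d$.

\begin{assump}[Spectral envelope]\label{as:spectrum}
There are numbers $a_1\ge a_2\ge\cdots\ge0$, with $a_k=0$ for $k>d$, such that $\lambda_k(\nabla^2f(x))\le a_k$ for all $k$ and all $x\in X_R$.
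\end{assump}

\begin{assump}[Stable Hessian]\label{as:stable}
For some integer $K\ge1$ and all $x,y\in X_R$ with $\Vert x-y\Vert\le RK^{-3/2}$,
$$
\nabla^2f(y)\preceq2\nabla^2f(x)+\mu K^2I.
$$
\end{assump}

Assumption \ref{as:stable} always holds for $K\ge\sqrt{a_1/\mu}$. Additional smoothness gives much smaller values. The following lemma is standard (compare \cite{KSJ,ball,Nesterov}) and is proved in the Appendix.

\begin{lemma}\label{lem:K}
Assumption \ref{as:stable} holds for every integer $K\ge1$ such that
\begin{itemize}
\item[(a)] $K\ge(2\mathsf{M}R)^{2/3}$, if $f$ is quasi-self-concordant, that is, $|D^3f(x)[h,h,v]|\le\mathsf{M}\Vert v\Vert\langle h,\nabla^2f(x)h\rangle$ for all $x,h,v$;
\item[(b)] $K\ge(L_3R^4/\epsilon)^{1/5}$, if $D^3f$ is $L_3$-Lipschitz;
\item[(c)] $K\ge(L_2R^3/\epsilon)^{2/7}$, if $\nabla^2f$ is $L_2$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{example}[Quadratic objective with a random matrix]\label{ex:quadratic}
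The model problem of \cite{JT} is
$$
F(x,\xi)=\tfrac12\langle x,A(\xi)x\rangle+\langle b(\xi),x\rangle,
$$
where $A(\xi)$ is symmetric with mean $A\succeq0$ and all entries are square integrable. The second inequality in \eqref{eq:noise} says that $\esp(A(\xi)-A)^2\preceq\sigma_L^2I$. Condition \eqref{eq:diff} is trivial and $K=1$.
\end{example}

\begin{example}[Decaying spectra]
A bound $\mathsf{F}$ on the Frobenius norm of the Hessian gives $a_k=\mathsf{F}/\sqrt k$ for $k\le d$. A bound $\mathsf{T}$ on its trace gives $a_k=\mathsf{T}/k$. If $F(x,\xi)=\phi(B(\xi)x,\xi)$ with $0\preceq\nabla^2\phi(\cdot,\xi)\preceq I$, then $\tr\nabla^2f\le\esp\Vert B(\xi)\Vert_F^2$ in any dimension. For instance, the logistic risk with bounded features has a Hessian of bounded trace, and it is quasi-self-concordant \cite{Bach}.
\end{example}

\subsection{Related work and contributions}

Accelerated SA \cite{Lan} combined with mini-batches attains $\mathcal{O}(\epsilon^{-1/2})$ iterations at (near) optimal oracle complexity. This is known under a bounded variance \cite{GL16}, under multiplicative or state-dependent noise \cite{JT,WS,IJLL}, and without knowledge of the smoothness constant \cite{JiLan}. The bound cannot be improved for general smooth convex functions in high dimension, even with many queries per iteration \cite{graph,DG}.

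Two sources of further acceleration are known for exact oracles. The first is a decaying spectrum, which is exploited by conjugate gradients and related methods \cite{AL,LZXYF}. For quadratics of bounded trace it gives $\mathcal{O}(\epsilon^{-1/3})$ iterations. The second is higher-order smoothness. With exact derivatives, the optimal iteration complexities for a Lipschitz second or third derivative are $\epsilon^{-2/7}$ and $\epsilon^{-1/5}$ \cite{MS,Nesterov,ASS,CHJJS}. Stochastic second-order methods reach $\mathcal{O}(\epsilon^{-1/3})$ iterations when they are given sufficiently accurate Hessian estimates \cite{Agafonov}, but forming one sampled Hessian from gradients costs $d$ calls. Low-rank preconditioners built from sampled Hessians are used for finite sums, for example in \cite{PROMISE}. For nonsmooth objectives, the number of batches at optimal oracle complexity is studied in \cite{resque}, following \cite{BJLLS}.

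Our results are expressed through the quantity
\begin{equation}\label{eq:Lambda}
\Lambda(n):=\min_{k\in\{0,1,\ldots,\lfloor n\rfloor\}}\left\{a_{k+1}+\sigma_L\sqrt{k/n}\right\},\qquad n\ge1 .
\end{equation}
It is the curvature that is still unknown after $n$ calls have been spent on the $k$ leading eigendirections, for the best $k$. In short:
\begin{quote}
\emph{With a budget of $N$ calls, the smoothness constant in the accelerated rate can be replaced by $\Lambda(N/K)$, at the price of $K$ more iterations and of logarithmic factors. For quadratic objectives $K=1$, and no method does better.}
\end{quote}

(i) \textsf{Upper bound}. Under Assumptions \ref{as:sampling}--\ref{as:stable} and for any $N\ge\max\{N_*,K\}$, let
$$
T:=K+R\sqrt{\Lambda(N/K)/\epsilon}.
$$
Algorithm \ref{alg:main} solves \eqref{problem} with $\Ot(T)$ iterations and $\Ot(N+T)$ calls (Theorem \ref{thm:upper}). It uses each sample at most twice. For quadratic objectives, one use is enough. The method needs the constants in the assumptions, and its proximal steps use a metric of the form ``identity plus low rank''. Corollary \ref{cor:strong} gives the strongly convex version.

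(ii) \textsf{Lower bounds}. For quadratic objectives, every envelope and every $N\ge\max\{N_*,1\}$, a method with $N$ calls needs $cR\sqrt{\Lambda(CN)/\epsilon}-1$ iterations, where $c$ and $C$ are absolute constants (Theorem \ref{thm:lower}). This determines the trade-off between the two costs, up to logarithmic factors in each. The hard instances have convex samples and no noise at the solution. Theorem \ref{thm:chain} shows that the term $K$ is also necessary in cases (b) and (c) of Lemma \ref{lem:K}, for methods with bounded query points.

(iii) \textsf{Answers to} (\textsf{Q}). Table \ref{table} lists the resulting optimal iteration complexities (Corollary \ref{cor:table}). The last four entries are polynomially smaller than what any method with one \emph{exact} gradient per iteration can achieve on the same class. The last two equal the optimal rates for exact second and third derivatives, although the method sees only heavy-tailed gradients. To our knowledge, the upper bounds in the table that improve on $\epsilon^{-1/2}$ are new at near-optimal oracle complexity.

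\begin{table}[ht]
\centering
\begin{tabular}{llc}
\hline
Objective & Bound on the Hessian & Optimal iteration complexity\\
\hline
quadratic or quasi-self-concordant & operator norm & $\min\{\epsilon^{-1/2},d^{1/4}\}$\\
quadratic or quasi-self-concordant & Frobenius norm & $\epsilon^{-1/4}$\\
quadratic or quasi-self-concordant & trace & $\epsilon^{-1/6}$\\
Lipschitz third derivative & trace & $\epsilon^{-1/5}$\\
Lipschitz Hessian & Frobenius norm & $\epsilon^{-2/7}$\\
\hline
\end{tabular}
\caption{Iterations needed with $\Ot(\epsilon^{-2})$ calls under Assumptions \ref{as:sampling}--\ref{as:noise}, up to powers of $\ln(d/\epsilon)$. The lower bounds in rows 2--5 are for a dimension polynomial in $1/\epsilon$. Those in rows 4--5 are for bounded query points.}\label{table}
\end{table}

Two ingredients are new. The first is an estimator of the Hessian with operator-norm error $\Ot(\Lambda(n)+\mu)$ from $\Ot(n)$ gradients, under second moments only. It is a subspace iteration in the tradition of \cite{HMT,HP}. The point of the analysis is that symmetric multiplicative noise is small in every fixed direction when the input is spread out, so it cannot erase the weak signal carried by a random starting vector. The second is a martingale identity for Wishart matrices, which shows that a batch of many matrix-vector products gains hardly more than one product. It builds on the use of Wishart Schur complements in \cite{BHSW}.

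The remaining ingredients are adapted from earlier work. The outer loop is a ball-constrained Monteiro--Svaiter scheme \cite{MS,ball} with the damped steps of \cite{CHJJS}. Its gradient estimator is that of \cite{SARAH}, and its efficiency along slowly moving averages was observed in \cite{Levy}. Passing from exact to stochastic lower bounds by random erasures is a known device (see, e.g., \cite{LDG}). Theorem \ref{thm:chain} is a variant of known chain constructions \cite{ASS,GKNS,superfast}. We include it because we need to control the spectrum of the hard instance.

Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:hessian} treats Hessian estimation, Section \ref{sec:upper} the optimization method, and Section \ref{sec:lower} the lower bounds.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\Vert\cdot\Vert$ for the Euclidean norm and for the operator norm, and $\Vert v\Vert_P^2:=\langle v,Pv\rangle$. The \emph{weak norm} of a random vector $u$ is
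$$
\wnorm{u}:=\sup_{\Vert a\Vert=1}\left(\esp\langle a,u\rangle^2\right)^{1/2}=\Vert\esp uu^\top\Vert^{1/2}.
$$
The notation $\mathcal{O}$ hides absolute constants, and $\Ot$ hides a polynomial in $\ln(3+d+K+a_1/\mu+GR/\epsilon)$. When a failure probability $\beta$ is present, $\Ot$ also hides a polynomial in $1/\beta$. In statements that display only $\epsilon$ and $d$, the other problem constants are fixed. We abbreviate
$$
\mathsf{D}(y,v,\xi):=\nabla F(y+v,\xi)-\nabla F(y,\xi).
$$
This difference costs two calls. Its mean is $\nabla f(y+v)-\nabla f(y)$ and its variance is at most $\sigma_L^2\Vert v\Vert^2$.

We use three known results.

\begin{lemma}[Matrix Bernstein inequality \cite{Tropp}]\label{lem:bernstein}
Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\Vert Y_i\Vert\le B$ and $\Vert\sum_i\esp Y_i^2\Vert\le V$. Then $\prob(\Vert\sum_iY_i\Vert\ge t)\le2d\exp\{-t^2/(2V+2Bt/3)\}$ for all $t>0$.
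\end{lemma}

\begin{lemma}[Multi-stage AC-SA \cite{GL13}]\label{lem:acsa}
Let $D\subset X$ be closed and convex, $P\succ0$, and $\kappa^{-1}P\preceq\nabla^2\psi\preceq P$ on $D$. Suppose that independent unbiased estimates of $\nabla\psi$ are available on $D$, with mean square error at most $s^2$ in the norm $\Vert\cdot\Vert_{P^{-1}}$. Let a point of $D$ with optimality gap at most $V$ for $\min_D(\psi+\varphi)$ be given. For $\tau>0$ put $T_0:=\sqrt\kappa\ln(3+V/\tau)$. Then a point of $D$ with expected gap at most $\tau$ can be computed with $\mathcal{O}(T_0)$ iterations and $\mathcal{O}(T_0+\kappa s^2/\tau)$ estimates.
\end{lemma}
\begin{proof}
In the norm $\Vert\cdot\Vert_P$, the method of \cite{GL13} takes $\mathcal{O}(T_0+\kappa s^2/\tau)$ steps with one estimate each. Use averages of $1+\lfloor\kappa s^2/(\tau T_0)\rfloor$ estimates.
\end{proof}

Let $\mathcal{W}(m,n)$ be the law of $YY^\top$, where $Y\in\re^{m\times n}$ has i.i.d.\ standard Gaussian entries.

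\begin{lemma}[Wishart matrices]\label{lem:wishart}
Let $W\sim\mathcal{W}(m,m+1)$.
\begin{itemize}
\item[(a)] Partition $W$ so that $W_{11}$ has order $r<m$. The matrices $W_{11}$, $W_{21}W_{11}^{-1/2}$ and $W_{22}-W_{21}W_{11}^{-1}W_{12}$ are independent. The second has i.i.d.\ standard Gaussian entries, the third has law $\mathcal{W}(m-r,m-r+1)$, and $\esp W_{11}^{-1}=I/(m-r)$.
\item[(b)] After an orthogonal change of basis that fixes the first basis vector, $W=BB^\top$ with $B$ lower bidiagonal. Here $B_{ii}=\alpha_i$ and $B_{i+1,i}=-\beta_i$, where $\alpha_i\sim\chi_{m+2-i}$ and $\beta_i\sim\chi_{m-i}$ are all independent.
\item[(c)] $\prob(\Vert W\Vert>25m)\le e^{-2m}$.
\end{itemize}
\end{lemma}
\begin{proof}
See \cite[Section 3.2]{Muirhead} for (a), \cite{DE} for (b) and \cite[Theorem II.13]{DS} for (c).
\end{proof}

The next definition isolates what we need from the noise in order to estimate a Hessian.

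\begin{definition}\label{def:probe}
A \emph{$\delta$-probe} of a symmetric matrix $H$ is a procedure which, given $v$, uses fresh randomness and returns $Hv+e(v)$, where
\begin{itemize}
\item[(a)] $\Lnorm{e(v)}\le\delta\Vert v\Vert$ for all $v$;
\item[(b)] for every $a\in\re^d$ there is $S_a\succeq0$ with $\tr S_a\le\delta^2\Vert a\Vert^2$ such that $\esp\langle a,e(v)\rangle^2\le\langle v,S_av\rangle$ for all $v$.
\end{itemize}
\end{definition}

If the input $u$ is random and independent of the probe's randomness, then $\esp\langle a,e(u)\rangle^2\le\tr(S_a\,\esp uu^\top)$. Hence
\begin{equation}\label{eq:probe}
\Lnorm{e(u)}\le\delta\Lnorm{u},\qquad\wnorm{e(u)}\le\delta\wnorm{u}.
\end{equation}
If $\Pi$ is an orthogonal projector, applying $\Pi$ before and after a $\delta$-probe of $H$ gives a $\delta$-probe of $\Pi H\Pi$. The following lemma is proved in the Appendix.

\begin{lemma}[Probes under multiplicative noise]\label{lem:probe}
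Suppose Assumption \ref{as:noise} holds. Let $y\in X_R$, $\delta>0$, $h:=\min\{R,\delta/(2L'\sqrt d)\}$, and let $m\ge4\sigma_L^2/\delta^2$ be a positive integer. Then
$$
v\mapsto\frac{\Vert v\Vert}{hm}\sum_{i=1}^m\mathsf{D}\left(y,\frac{hv}{\Vert v\Vert},\xi_i\right),\qquad 0\mapsto0,
$$
is a $\delta$-probe of $\nabla^2f(y)$.
\end{lemma}

\section{Hessian estimation with multiplicative noise}\label{sec:hessian}

Algorithm \ref{alg:hessian} first finds a subspace $U$ outside of which the curvature is small. It then measures the action of the matrix on $U$. Below, $C_0:=128\cdot66\cdot192$. We have not tried to optimize constants or logarithms.

\begin{algorithm}[ht]
\caption{Deflated subspace iteration with noisy probes}\label{alg:hessian}
\begin{algorithmic}[1]
\STATE INITIALIZATION: a $\delta$-probe of $H$, where $0\preceq H\preceq a_1I$, an integer $k\ge1$ and $q\in(0,1)$. Set $U:=\{0\}$ and
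$$
p:=\lceil\ln(2d)\rceil,\quad S_0:=\lceil2p\log_2(2+a_1/\delta)\rceil,\quad\ell:=\lceil\ln(5dS_0/q)\rceil,\quad n_0:=C_0k\ell.
$$
\STATE SWEEP (repeated $S_0$ times): Let $\Pi$ be the projector onto $U^\perp$. Draw $n_0$ independent standard Gaussian vectors. Apply the probe of $\Pi H\Pi$ to each of them $p$ times in succession. Add the span of the $n_0$ results to $U$.
\STATE MEASUREMENT: Let the columns of $Q$ be an orthonormal basis of $U$. Probe $H$ at each column $8\ell$ times. For each column, keep an answer that is within $4\delta$ of more than half of the answers (or any answer, if there is none). Let $Y$ be the matrix of kept answers.
\STATE OUTPUT: $\widehat H:=YQ^\top+QY^\top-\frac12Q(Q^\top Y+Y^\top Q)Q^\top$.
\end{algorithmic}
\end{algorithm}

\subsection{Progress of one sweep}

\begin{lemma}\label{lem:sweep}
Let $H\succeq0$ and $\theta:=\Vert H\Vert\ge\max\{2\lambda_{k+1}(H),16p\delta\}$. Apply a $\delta$-probe of $H$ in succession $p$ times to each of $n_0$ independent standard Gaussian vectors. With probability at least $1-2de^{-\ell}$, every unit vector $v$ orthogonal to the $n_0$ results satisfies $\langle v,Hv\rangle\le2^{-1/(2p)}\theta$.
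\end{lemma}
\begin{proof}
Put $B:=H/\theta$ and $\tau:=\delta/\theta\le1/(16p)$. Follow one Gaussian vector $u_0$, and let $u_j$ be the result of $j$ probes divided by $\theta^j$. By \eqref{eq:probe},
$$
u_{j+1}=Bu_j+e_j,\qquad\wnorm{e_j}\le\tau\wnorm{u_j},\qquad\Lnorm{e_j}\le\tau\Lnorm{u_j}.
$$
Since $\wnorm{u_0}=1$, we have $\wnorm{u_j}\le(1+\tau)^j\le2$ for $j\le p$. Write $u_p=z+w$ with $z:=B^pu_0$ and $w:=\sum_{j<p}B^{p-1-j}e_j$. Then
\begin{equation}\label{eq:weak}
\wnorm{w}\le2p\tau\le1/8 .
\end{equation}

Next we bound the $\mathsf{L}^2$-norms. Let $\Pi_k$ project onto the $k$ leading eigenvectors of $B$ (onto $\re^d$ if $k\ge d$). We have $\Vert Bu\Vert\le\Vert\Pi_ku\Vert+\Vert u\Vert/2$ and $\Lnorm{\Pi_ku_j}\le\sqrt k\wnorm{u_j}$. Therefore
$$
\Lnorm{u_{j+1}}\le2\sqrt k+\tfrac9{16}\Lnorm{u_j},\qquad\Lnorm{u_p}\le\tfrac{32}7\sqrt k+\left(\tfrac9{16}\right)^p\sqrt d\le6\sqrt k .
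$$
Also $\esp\Vert z\Vert^2=\tr B^{2p}\le k+4^{-p}d\le2k$. It follows that $\Lnorm{w}\le8\sqrt k$ and $\esp(\Vert z\Vert^2+\Vert w\Vert^2)\le66k$.

Let $b:=66\cdot192\,k$ and $E:=\{\Vert z\Vert^2+\Vert w\Vert^2\le b\}$, so that $\prob(E^c)\le1/192$. For a unit vector $a$, the variable $\langle a,z\rangle$ is Gaussian with variance at most one. By the Cauchy--Schwarz inequality, $\esp[\langle a,z\rangle^2\ind_{E^c}]\le\sqrt{3/192}=1/8$. Together with \eqref{eq:weak}, this shows that the matrix $Z:=(zz^\top-ww^\top)\ind_E$ satisfies
$$
\esp Z\succeq B^{2p}-\tfrac9{64}I,\qquad\Vert Z\Vert\le b,\qquad\esp Z^2\preceq2b\,\esp(zz^\top+ww^\top)\preceq3bI.
$$
Let $Z_1,\ldots,Z_{n_0}$ be the i.i.d.\ copies of $Z$ attached to the $n_0$ starting vectors. Lemma \ref{lem:bernstein} gives $\Vert n_0^{-1}\sum_iZ_i-\esp Z\Vert\le1/4$, except with probability at most $2de^{-n_0/(128b)}=2de^{-\ell}$.

If $v\perp u_p$, then $\langle v,z\rangle=-\langle v,w\rangle$, and so $\langle v,Zv\rangle=0$. A unit vector $v$ orthogonal to all the results therefore satisfies $\langle v,B^{2p}v\rangle\le\frac14+\frac9{64}\le\frac12$. Finally, $\langle v,Bv\rangle^{2p}\le\langle v,B^{2p}v\rangle$ by Jensen's inequality.
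\end{proof}

\subsection{Error bound and oracle complexity}

\begin{proposition}\label{prop:hessian}
Algorithm \ref{alg:hessian} makes at most $S_0n_0(p+8\ell)$ probes, in at most $S_0p+1$ batches. With probability at least $1-q$,
$$
\Vert\widehat H-H\Vert\le2\lambda_{k+1}(H)+70\ell\delta .
$$
\end{proposition}
\begin{proof}
The counts follow from $\dim U\le S_0n_0$. The norm $\Vert\Pi H\Pi\Vert$ never increases, and $\lambda_{k+1}(\Pi H\Pi)\le\lambda_{k+1}(H)$. Apply Lemma \ref{lem:sweep} to $\Pi H\Pi$ in each sweep, conditionally on the past. Since $2^{-S_0/(2p)}a_1\le\delta$, the final projector satisfies
\begin{equation}\label{eq:range}
\Vert\Pi H\Pi\Vert\le\max\{2\lambda_{k+1}(H),16p\delta\},
\end{equation}
except with probability at most $2dS_0e^{-\ell}$.

Now condition on $Q$, with columns $Q_i$. Let $e_{ij}$, $j\le8\ell$, be the errors of the probes at $Q_i$. Each has norm at most $2\delta$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-de^{-\ell}$, for every $i$ more than half of them do. In that case an answer to keep exists, and every kept answer has error at most $6\delta$. Hence
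$$
(Y-HQ)(Y-HQ)^\top\preceq\sum_{i,j}Y_{ij},\qquad Y_{ij}:=e_{ij}e_{ij}^\top\ind_{\{\Vert e_{ij}\Vert\le6\delta\}}.
$$
For a unit vector $a$, Definition \ref{def:probe}(b) gives $\sum_i\esp\langle a,e_{ij}\rangle^2\le\tr(Q^\top S_aQ)\le\delta^2$. Thus $\sum_{i,j}\esp Y_{ij}\preceq8\ell\delta^2I$. We also have $\Vert Y_{ij}-\esp Y_{ij}\Vert\le36\delta^2$ and $Y_{ij}^2\preceq36\delta^2Y_{ij}$. Lemma \ref{lem:bernstein} with $t=288\ell\delta^2$ shows that $\Vert\sum Y_{ij}\Vert\le296\ell\delta^2$, except with probability at most $2de^{-\ell}$.

If $Y$ were equal to $HQ$, the output would be $H-\Pi H\Pi$. So $\Vert\widehat H-H\Vert\le\Vert\Pi H\Pi\Vert+3\Vert Y-HQ\Vert$. The bound follows from \eqref{eq:range} and $p\le\ell$. The total failure probability is at most $5dS_0e^{-\ell}\le q$.
\end{proof}

\begin{corollary}\label{cor:hessian}
Suppose Assumptions \ref{as:sampling}--\ref{as:spectrum} hold. Let $n\ge1$ and $q\in(0,1)$. There is an explicit number $\lambda=\Ot(\Lambda(n)+\mu)$ with the following property. For every $y\in X_R$, using $\Ot(1)$ iterations and $\Ot(n)$ calls, one can compute a symmetric $\widehat H$ such that $\prob(\Vert\widehat H-\nabla^2f(y)\Vert>\lambda)\le q$. Here $\Ot$ also hides powers of $\ln(3/q)$.
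\end{corollary}
\begin{proof}
Let $k$ attain the minimum in \eqref{eq:Lambda}. If $k=0$, take $\widehat H:=0$ and $\lambda:=a_1$. Otherwise put $\delta:=\sigma_L\sqrt{k/n}+\mu$. Run Algorithm \ref{alg:hessian} with the probe of Lemma \ref{lem:probe} and $m:=\lceil4n/k\rceil$, and take $\lambda:=2a_{k+1}+70\ell\delta$. There are $\Ot(k)$ probes, and each costs $2m\le10n/k$ calls.
\end{proof}

\section{Convex optimization with preconditioned acceleration}\label{sec:upper}

Algorithm \ref{alg:main} works in epochs, each of which halves the optimality gap in $\mathcal{O}(K)$ steps. A step solves proximal subproblems on a region where the Hessian is stable. Given a budget $N$ and a failure probability $\beta$, set
\begin{gather*}
I_0:=\lceil\log_2(GR/\epsilon)\rceil,\qquad J:=I_0+3,\qquad S:=1536K,\qquad\rho:=\frac R{\sqrt K},\qquad\eta:=\frac R{2^{11}K},\\
q:=\frac\beta{3I_0S(J+1)},\qquad n_1:=\left\lceil\frac{C_1I_0N}{\beta K}\right\rceil,
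\end{gather*}
where $C_1$ is a large absolute constant. Let $\lambda$ be given by Corollary \ref{cor:hessian} with $n:=N/K$.

At step $t$ the method holds points $x_t,z_t\in X_R$, the point $y_t:=x_t+(z_t-x_t)/K$, and an estimate $v_t$ of $\nabla f(y_t)$. With $e_t:=v_t-\nabla f(y_t)$, define
\begin{equation}\label{eq:h}
h_t(w):=Kf\left(x_t+\frac{w-x_t}K\right)+\langle e_t,w\rangle+\varphi(w),\qquad D_t:=\{w\in X_R:\Vert w-z_t\Vert\le\rho\}.
\end{equation}
The vector $e_t$ is unknown. Nevertheless, conditionally on the past,
\begin{equation}\label{eq:estimate}
v_t+\mathsf{D}\left(y_t,(w-z_t)/K,\xi\right)
\end{equation}
is an unbiased estimate of $\nabla(h_t-\varphi)(w)$. Its variance on $D_t$ is at most $\sigma_L^2R^2/K^3$.

\begin{algorithm}[ht]
\caption{Accelerated proximal steps with sampled preconditioners}\label{alg:main}
\begin{algorithmic}[1]
\STATE INITIALIZATION: $\bar x^0:=x^0$.
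\FOR{$i=0,\ldots,I_0-1$}
\STATE Set $\Delta:=2^{-i}GR$, $\gamma_j:=2^jK\Delta/R^2$ for $0\le j\le J$, and $x_1:=z_1:=\bar x^i$.
\FOR{$t=1,\ldots,S$}
\STATE If $t=1$, let $v_1$ be the average of $Kn_1$ copies of $\nabla F(y_1,\xi)$. Otherwise let $v_t$ be $v_{t-1}$ plus the average of $n_1$ copies of $\mathsf{D}(y_{t-1},y_t-y_{t-1},\xi)$.
\STATE Compute an estimate $\widehat H_t$ of $\nabla^2f(y_t)$ by Corollary \ref{cor:hessian}.
\STATE For each $j\le J$, compute an approximate minimizer $\widehat w_j$ on $D_t$ of
$$h_{t,j}:=h_t+\tfrac{\gamma_j}2\Vert\cdot-z_t\Vert^2.$$
Use Lemma \ref{lem:acsa} with starting point $z_t$, the estimates \eqref{eq:estimate}, accuracy $\tau_j:=q\gamma_j\eta^2/2$ and metric $P_j:=\frac2K(\widehat H_t+2\lambda I)+2\gamma_jI$.
\STATE Let $j$ be the least index with $\Vert\widehat w_j-z_t\Vert\le\rho/2$. Set
$$\theta_t:=2^{-j},\qquad z_{t+1}:=\widehat w_j,\qquad x_{t+1}:=x_t+\theta_t(\widehat w_j-x_t)/K.$$
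\ENDFOR
\STATE $\bar x^{i+1}:=\sum_{t=1}^S\theta_tx_t\big/\sum_{t=1}^S\theta_t$.
\ENDFOR
\STATE OUTPUT: $\bar x^{I_0}$. (If some $P_j$ is not positive definite, or no index $j$ qualifies, stop and output $x^0$.)
\end{algorithmic}
\end{algorithm}

In every epoch $\Delta\ge\epsilon$, and hence $\gamma_j\ge\mu K$.

\subsection{Derivation of an error bound}

\begin{proposition}\label{prop:epoch}
Consider an epoch with $g(\bar x^i)-g^*\le\Delta$. Suppose that at each of its steps, and for each $j\le J$,
\begin{equation}\label{eq:good}
\Vert e_t\Vert\le\frac\epsilon{2^{10}R},\qquad h_{t,j}(\widehat w_j)-\min_{D_t}h_{t,j}\le\frac{\gamma_j\eta^2}2 .
\end{equation}
Then some index $j$ qualifies at every step, and $g(\bar x^{i+1})-g^*\le\Delta/2$.
\end{proposition}
\begin{proof}
Fix $t$ and let $w_j$ be the exact minimizer of $h_{t,j}$ on $D_t$. By strong convexity, $\Vert\widehat w_j-w_j\Vert\le\eta\le2^{-11}\rho$.

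\emph{The selected index.} The function $h_t$ is $2G$-Lipschitz on $D_t$. Since $\gamma_J\rho\ge2^J\epsilon/R\ge8G$, we get $\Vert w_J-z_t\Vert\le2G/\gamma_J\le\rho/4$. So the index $J$ qualifies. Let $j$ be the selected index.

Suppose $j\ge1$, and put $u:=z_t-w_{j-1}$ and $u':=z_t-w_j$. The vectors $\gamma_{j-1}u$ and $2\gamma_{j-1}u'$ are subgradients, at $w_{j-1}$ and $w_j$, of the restriction of $h_t$ to $D_t$. Monotonicity gives $\langle u-2u',u'-u\rangle\ge0$. Thus $\Vert u\Vert^2+2\Vert u'\Vert^2\le3\Vert u\Vert\Vert u'\Vert$, which implies $\Vert u\Vert\le2\Vert u'\Vert$. As $j-1$ was rejected, $\Vert u\Vert\ge\rho/2-\eta$. Consequently $\Vert z_{t+1}-z_t\Vert\ge\rho/8$. Since $\gamma_0\rho^2=\Delta$, we have shown that
\begin{equation}\label{eq:null}
\theta_t<1\quad\Longrightarrow\quad\frac{\gamma_0}2\Vert z_{t+1}-z_t\Vert^2\ge\frac\Delta{128}.
\end{equation}

\emph{One step.} We have $\Vert w_j-z_t\Vert<\rho$, so $w_j$ minimizes $h_{t,j}$ on all of $X_R$. Therefore
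$$
h_{t,j}(z_{t+1})\le h_{t,j}(x^*)-\frac{\gamma_j}2\Vert x^*-w_j\Vert^2+\frac{\gamma_j\eta^2}2 .
$$
Moreover $\Vert x^*-w_j\Vert^2\ge\Vert x^*-z_{t+1}\Vert^2-4R\eta$. Multiplying by $\theta_t=\gamma_0/\gamma_j$ gives
\begin{equation}\label{eq:three}
\theta_t[h_t(z_{t+1})-h_t(x^*)]\le\frac{\gamma_0}2\left(\Vert x^*-z_t\Vert^2-\Vert x^*-z_{t+1}\Vert^2-\Vert z_{t+1}-z_t\Vert^2+5R\eta\right).
\end{equation}
Let $x':=x_t+(z_{t+1}-x_t)/K$. Convexity of $\varphi$ and of $f$ gives, respectively,
\begin{align*}
Kg(x')&\le h_t(z_{t+1})-\langle e_t,z_{t+1}\rangle+(K-1)\varphi(x_t),\\
h_t(x^*)-\langle e_t,x^*\rangle&\le(K-1)f(x_t)+g^*.
\end{align*}
Together they yield
$$
K[g(x')-g(x_t)]\le h_t(z_{t+1})-h_t(x^*)+2R\Vert e_t\Vert-[g(x_t)-g^*].
$$
Also $g(x_{t+1})-g(x_t)\le\theta_t[g(x')-g(x_t)]$. Define $\Phi_t:=K[g(x_t)-g^*]+\frac{\gamma_0}2\Vert x^*-z_t\Vert^2\ge0$. Both $\frac52\gamma_0R\eta$ and $2R\Vert e_t\Vert$ are at most $\Delta/512$. So \eqref{eq:three} implies
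\begin{equation}\label{eq:potential}
\Phi_{t+1}+\theta_t[g(x_t)-g^*]+\frac{\gamma_0}2\Vert z_{t+1}-z_t\Vert^2\le\Phi_t+\frac\Delta{256}.
\end{equation}

\emph{Summation.} We have $\Phi_1\le3K\Delta$ and $S\Delta/256=6K\Delta$. Summing \eqref{eq:potential} and using \eqref{eq:null},
$$
\sum_{t=1}^S\theta_t[g(x_t)-g^*]+\frac\Delta{128}\,\#\{t:\theta_t<1\}\le9K\Delta .
$$
At most $1152K$ steps have $\theta_t<1$, so $\sum_t\theta_t\ge384K$. By Jensen's inequality, $g(\bar x^{i+1})-g^*\le9\Delta/384\le\Delta/2$.
\end{proof}

\subsection{Iteration and oracle complexity}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:sampling}--\ref{as:stable} hold. Let $\beta\in(0,1)$, $N\ge\max\{N_*,K\}$ and
$$
T:=K+R\sqrt{\Lambda(N/K)/\epsilon}.
$$
Algorithm \ref{alg:main} uses $\Ot(T)$ iterations and $\Ot(N+T)$ oracle calls, and its output satisfies $g(\bar x^{I_0})-g^*\le\epsilon$ with probability at least $1-\beta$. Each sample is used at most twice, and all query points are within $2R$ of $x^0$.

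For Example \ref{ex:quadratic}, the same complexities and guarantee can be achieved with one call per sample, if distant query points are allowed.
\end{theorem}
\begin{proof}
We have $g(x^0)-g^*\le GR$ and $2^{-I_0}GR\le\epsilon$. By Proposition \ref{prop:epoch}, it is enough to show that \eqref{eq:good} holds throughout the run with probability at least $1-\beta$. We use repeatedly that $\sigma_*+\sigma_LR\le\sqrt N\epsilon/R$. In particular, $\sigma_L^2\le N\mu^2$.

\emph{Gradient estimates.} Within an epoch, $\{e_t\}$ is a martingale (frozen if the method stops). Whatever the accuracy of earlier computations, $\Vert x_{t+1}-x_t\Vert\le2R/K$ and $\Vert z_{t+1}-z_t\Vert\le R$. Hence $\Vert y_{t+1}-y_t\Vert\le3R/K$, and
$$
\esp\Vert e_S\Vert^2\le\frac{(\sigma_*+2\sigma_LR)^2}{Kn_1}+S\,\frac{9\sigma_L^2R^2}{K^2n_1}=\mathcal{O}\left(\frac{\beta\epsilon^2}{C_1I_0R^2}\right).
$$
For $C_1$ large, Doob's inequality shows that the first bound in \eqref{eq:good} fails in a given epoch with probability at most $\beta/(3I_0)$. These estimates cost $\Ot(K)$ iterations and $\Ot(N)$ calls in total.

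\emph{Hessian estimates.} Each $\widehat H_t$ has error at most $\lambda$, except with probability at most $q$. By Corollary \ref{cor:hessian}, they also cost $\Ot(K)$ iterations and $\Ot(N)$ calls in total.

\emph{Subproblems.} Condition on a past in which $e_t$ and $\widehat H_t$ are accurate. Let $w\in D_t$, $H:=\nabla^2f(y_t)$ and $H':=\nabla^2f(y_t+(w-z_t)/K)$. The two arguments lie in $X_R$, at distance at most $RK^{-3/2}$. The smooth part $\psi:=h_{t,j}-\varphi$ has Hessian $\nabla^2\psi(w)=H'/K+\gamma_jI$. Put $\kappa_j:=6+6\lambda/(K\gamma_j)$. Using Assumption \ref{as:stable} in both directions, $\mu K\le\gamma_j$ and $H+\lambda I\preceq\widehat H_t+2\lambda I\preceq H+3\lambda I$, we get
$$
\nabla^2\psi(w)\preceq\frac2KH+2\gamma_jI\preceq P_j\preceq\frac4KH'+\left(4\gamma_j+\frac{6\lambda}K\right)I\preceq\kappa_j\nabla^2\psi(w).
$$
In addition $P_j\succeq(2\lambda/K+2\gamma_j)I=(\kappa_j\gamma_j/3)I$. So Lemma \ref{lem:acsa} applies with
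$$
\kappa:=\kappa_j,\qquad s^2:=\frac{3\sigma_L^2R^2}{\kappa_j\gamma_jK^3},\qquad V:=2G\rho,
$$
and these are the parameters with which it is run. By Markov's inequality, the second bound in \eqref{eq:good} fails with probability at most $q$. The subproblem takes $\Ot(1+\sqrt{\lambda/\mu}/K)$ iterations. Its number of calls is at most of this order plus
$$
\mathcal{O}\left(\frac{\kappa_js^2}{\tau_j}\right)=\mathcal{O}\left(\frac{\sigma_L^2R^2}{qK^3\gamma_j^2\eta^2}\right)=\mathcal{O}\left(\frac N{qK^3}\right)=\Ot\left(\frac N{K^2}\right).
$$
There are $\Ot(K)$ subproblems, and $\sqrt{\lambda/\mu}=\Ot(T)$. This proves the complexity bounds. Each of the three kinds of failure has total probability at most $\beta/3$.

\emph{One call per sample.} In Example \ref{ex:quadratic}, $\mathsf{D}(y,v,\xi)=A(\xi)v$. For $v\ne0$, replace it by
$$
\frac{\nabla F(x^0+rv,\xi)-\nabla F(x^0,\xi')}r=A(\xi)v+\frac{\zeta(x^0,\xi)-\zeta(x^0,\xi')}r,
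$$
with $\xi,\xi'$ independent. The last term is centered. Choose $r$ so large that its $\mathsf{L}^2$-norm is at most $\mu\Vert v\Vert/(2\sqrt d)$. Since $\delta\ge\mu$, this is the bound on the remainder that the proof of Lemma \ref{lem:probe} requires. In the gradient estimates and the subproblems, $\sigma_L$ is replaced by at most $\sigma_L+\mu\le2\sqrt N\mu$, which changes only absolute constants.
\end{proof}

\begin{corollary}[Strongly convex objectives]\label{cor:strong}
Suppose $g$ is $c$-strongly convex, $\epsilon\le cR^2/8$, and Assumptions \ref{as:sampling}--\ref{as:stable} hold with $\mu$ replaced by $c/8$. Let
$$
N\ge\max\left\{K,\frac{64\sigma_*^2}{c\epsilon}+\frac{128\sigma_L^2}{c^2}\right\},\qquad T:=K+\sqrt{\Lambda(N/K)/c}.
$$
Then \eqref{problem} can be solved with $\Ot(T)$ iterations and $\Ot(N+T)$ calls.
\end{corollary}
\begin{proof}
Replace $X$ by $X_R$. For $r=0,1,\ldots$, apply Theorem \ref{thm:upper} from the current point with radius $R_r:=2^{-r}R$ and tolerance $\epsilon_r:=cR_r^2/8$. (If $\epsilon_r\ge GR_r$, keep the current point.) By strong convexity, a successful run ends within $R_{r+1}$ of $x^*$. Stop after the first run with $\epsilon_r\le\epsilon$. In every run $\epsilon_r\ge\epsilon/4$, so $(\sigma_*+\sigma_LR_r)^2R_r^2/\epsilon_r^2\le N$. Take $\beta$ equal to $1/4$ divided by the number of runs.
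\end{proof}

\begin{remark}[Local variance]
As in \cite{JT}, the bounds depend on the noise only through the variance at the solution and the multiplicative constant $\sigma_L$. The two play different roles. Both determine the smallest admissible budget, but only $\sigma_L$ limits the number of iterations at a given budget. Thus, when $\sigma_*$ dominates, the budget forced by the noise at the solution also buys a better preconditioner.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $X=\re^d$, $\varphi\equiv0$ and $x^0=0$.

\subsection{Quadratic objectives}

We begin with exact matrix-vector products. In the next lemma the sizes of the individual batches play no role.

\begin{lemma}\label{lem:martingale}
Let $W\sim\mathcal{W}(m,m+1)$ and let $b$ be a fixed unit vector. A method adaptively chooses subspaces $\{0\}=V_0\subset V_1\subset\cdots\subset V_T$, with $\dim V_T\le m/2$, and learns $Wv$ for all $v\in V_t$ after choosing $V_t$. Put $\Gamma_t:=\max_{x\in V_t}\{2\langle b,x\rangle-\langle x,Wx\rangle\}$. Then $\esp\Gamma_T\le2T/m$.
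\end{lemma}
\begin{proof}
Condition on the method's randomness. Let $\mathcal{F}_t$ be the information after batch $t$, and $m_t:=m-\dim V_t$. Let $x_t$ attain $\Gamma_t$. The residual $r_t:=b-Wx_t$ belongs to $V_t^\perp$ and is $\mathcal{F}_t$-measurable. Let $\Sigma_t$ be the Schur complement of $W$ on $V_t^\perp$. For $v\in V_t^\perp$,
\begin{equation}\label{eq:schur}
\max_{x\in V_t}\{2\langle b,x+v\rangle-\langle x+v,W(x+v)\rangle\}=\Gamma_t+2\langle r_t,v\rangle-\langle v,\Sigma_tv\rangle .
\end{equation}

We claim that, given $\mathcal{F}_t$, the law of $\Sigma_t$ is $\mathcal{W}(m_t,m_t+1)$. This holds for $t=0$. Assume it for $t$, and assume $V_{t+1}\ne V_t$, since otherwise nothing changes. Split $V_t^\perp$ into $V_{t+1}\cap V_t^\perp$ and $V_{t+1}^\perp$. Let $\Sigma_{ij}$ and $(r',r'')$ be the corresponding blocks of $\Sigma_t$ and $r_t$. Given $\mathcal{F}_t$, the new information is equivalent to $(\Sigma_{11},\Sigma_{21})$. Also $\Sigma_{t+1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. The claim for $t+1$ follows from Lemma \ref{lem:wishart}(a).

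By \eqref{eq:schur},
$$
\Gamma_{t+1}=\Gamma_t+\langle r',\Sigma_{11}^{-1}r'\rangle,\qquad r_{t+1}=r''-\big(\Sigma_{21}\Sigma_{11}^{-1/2}\big)\Sigma_{11}^{-1/2}r'.
$$
The matrix in parentheses has $m_{t+1}$ rows, is standard Gaussian, and is independent of $\Sigma_{11}$. Moreover $\esp[\Sigma_{11}^{-1}|\mathcal{F}_t]=I/m_{t+1}$. Hence
$$
\esp[\Gamma_{t+1}-\Gamma_t|\mathcal{F}_t]=\frac{\Vert r'\Vert^2}{m_{t+1}}\le\frac{2\Vert r_t\Vert^2}m,\qquad\esp\big[\Vert r_{t+1}\Vert^2\big|\mathcal{F}_t\big]=\Vert r''\Vert^2+\Vert r'\Vert^2=\Vert r_t\Vert^2 .
$$
So $\Vert r_t\Vert^2$ is a martingale with mean one, and the result follows by summation.
\end{proof}

\begin{lemma}\label{lem:resolvent}
Let $W$ and $b$ be as in Lemma \ref{lem:martingale}. Let $M$ be an integer with $2\le M\le m/4$, and put $s:=m/M^2$ and $Z:=\langle b,(W+sI)^{-1}b\rangle$. With probability at least $9/10$,
$$
\frac M{480m}\le Z\le\frac{60M}m .
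$$
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:wishart}(b), with $b$ as the first basis vector. Put $t_i:=(1-(i-1)/M)_+$ and $\omega_i:=\prod_{j<i}(\alpha_j/\beta_j)$. Recall that $\esp\chi_\nu^2=\nu$ and $\esp\chi_\nu^{-2}=1/(\nu-2)$. For $i\le M+1$,
$$
\esp\omega_i^{-2}=1,\qquad\esp\omega_i^2=\prod_{j<i}\frac{m-j+2}{m-j-2}\le\left(1+\frac8m\right)^M\le8,
$$
and $\omega_i$ is independent of $\alpha_i$.

Take $x_i:=t_i\omega_i$. Then $\langle b,x\rangle=1$, and $(B^\top x)_i$ equals $\alpha_i\omega_i/M$ for $i\le M$ and zero otherwise. Thus
$$
\esp\langle x,(W+sI)x\rangle\le8\left(\frac{m+1}M+sM\right)\le\frac{24m}M .
$$
Since $Z\ge1/\langle x,(W+sI)x\rangle$, the lower bound fails with probability at most $1/20$.

For the upper bound, use $Z=\min_y\{\Vert y\Vert^2+\Vert b-By\Vert^2/s\}$ and take $y_i:=t_i/(\alpha_i\omega_i)$. Then $(b-By)_i$ equals $1/(M\omega_i)$ for $2\le i\le M+1$ and zero otherwise. Hence $\esp Z\le2M/m+1/(sM)=3M/m$. Markov's inequality finishes the proof.
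\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Fix an envelope $\{a_k\}$, numbers $\sigma_L\ge0$ and $R,\epsilon>0$, and $N\ge\max\{1,\sigma_L^2R^4/\epsilon^2\}$. Suppose that a randomized method obeys Assumption \ref{as:sampling}, with at most $N$ calls and $T$ iterations. Suppose it solves every instance of Example \ref{ex:quadratic} that has $A(\xi)\succeq0$, has $\Vert x^*\Vert\le R$, and satisfies Assumptions \ref{as:noise}--\ref{as:spectrum} with $\sigma_*=0$. Then
$$
T+1\ge cR\sqrt{\Lambda(CN)/\epsilon}.
$$
It suffices to consider instances with $\operatorname{rank}A=m$ and $\Vert A\Vert\le a_m$, for one value of $m$.
\end{theorem}
\begin{proof}
We may assume $T\le N$ and $\lambda:=\Lambda(CN)/2>0$. Take $C:=8\cdot38400$ and suppose, for a contradiction, that $T+1<c\sqrt{2\lambda/\mu}$, where $c\le1/2$ is chosen below. Then $T+1\le\sqrt{\lambda/\mu}$. Put
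$$
\pi:=\min\{1,\lambda^2/\sigma_L^2\},\qquad m:=\lfloor CN\pi\rfloor+1,\qquad M:=38400(T+1),
$$
with $\pi:=1$ if $\sigma_L=0$. The index $k=m-1$ is admissible in the definition of $\Lambda(CN)$, and $\sigma_L\sqrt{k/(CN)}\le\lambda$. Therefore $a_m\ge\lambda$. In particular $m\le d$.

We also have $M\le m/4$. Indeed, if $\pi=1$ then $m>CN\ge C(T+1)/2$. If $\pi<1$ then $m>CN\lambda^2/\sigma_L^2\ge C(\lambda/\mu)^2\ge C(T+1)$.

\emph{The instance.} Take $W$, $b$, $s$ and $Z$ as in Lemma \ref{lem:resolvent}. On the first $m$ coordinates define
$$
f_0(x):=\tfrac12\langle x,(W+sI)x\rangle-\langle b,x\rangle .
$$
Its minimum is $-Z/2$, and it is attained at a point of squared norm at most $Z/s$. Let $E$ be the event that $\Vert W\Vert\le25m$ and that the bounds of Lemma \ref{lem:resolvent} hold. Then $\prob(E)\ge0.85$. On $E$, the Hessian of $f_0$ has norm at most $L_0:=26m$, and a minimizer has squared norm at most $R_0^2:=60M^3/m^2$. Define
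$$
f(x):=\frac{\lambda R^2}{L_0R_0^2}\,f_0\left(\frac{R_0}Rx\right),\qquad F(x,\xi):=\frac\xi\pi f(x),\qquad\xi\sim\mathrm{Bernoulli}(\pi).
$$
On $E$, the matrix $A=\nabla^2f$ has rank $m$ and norm at most $\lambda\le a_m$, and there is a minimizer with $\Vert x^*\Vert\le R$. The noise is $\zeta(x,\xi)=(\xi/\pi-1)A(x-x^*)$. Since $\lambda^2(1-\pi)/\pi\le\sigma_L^2$, it satisfies \eqref{eq:noise} with $\sigma_*=0$. So the instance is admissible on $E$.

\emph{The error.} A call whose sample is $\xi=0$ returns zero. The samples of an iteration are independent of the calls chosen for it. Thus the expected number of calls with $\xi=1$ is at most $\pi N<m/C$, and this number exceeds $m/4$ with probability at most $4/C<0.05$.

Simulate the method by drawing the samples ourselves and requesting a product with $W$ only when $\xi=1$. Stop before the number of products exceeds $m/4$. If the method finishes, request one more product at its rescaled output $\widehat x_0$. This is a method as in Lemma \ref{lem:martingale}, with $T+1$ batches, and $f_0(\widehat x_0)\ge-\Gamma_{T+1}/2$. With probability at least $0.95$,
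$$
\Gamma_{T+1}\le\frac{40(T+1)}m=\frac M{960m}.
$$
Altogether, with probability at least $3/4$, the event $E$ holds and $f_0(\widehat x_0)-\min f_0\ge M/(1920m)$. In terms of $f$, the error is then at least
$$
\frac{\lambda R^2}{1920\cdot1560\,M^2},
$$
which exceeds $\epsilon=\mu R^2$ if $c$ is small enough. So there is an admissible instance on which the method fails with probability at least $3/4$. This is a contradiction.
\end{proof}

\subsection{Objectives with Lipschitz higher derivatives}

\begin{theorem}\label{thm:chain}
Let $\nu\in\{2,3\}$, $L_\nu>0$ and $D\ge R$. Consider a randomized method with at most $T$ iterations and $N$ calls, whose query points and output have norm at most $D$. Put $n:=4(T+1)$, and suppose that $d\ge n+8n^3(D/R)^2\ln(8n(N+1))$. There is a convex $f$ with $L_\nu$-Lipschitz $\nu$-th derivative and a minimizer in $X_R$ such that, even with exact gradients,
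$$
f(\widehat x)-\min f\ge\frac{L_\nu R^{\nu+1}}{500\,n^{(3\nu+1)/2}}
$$
with probability at least $3/4$. On $X_R$, one has $\Vert\nabla^2f\Vert_F\le L_2R$ if $\nu=2$, and $\tr\nabla^2f\le L_3R^2$ if $\nu=3$.
\end{theorem}
\begin{proof}
Let $u_1,\ldots,u_n$ be a uniformly random orthonormal system and $\gamma:=Rn^{-3/2}$. Put $b_0:=n\gamma$, $b_j(x):=\langle u_j,x\rangle$, and
$$
f(x):=\frac{L_\nu}{500}\sum_{j=1}^nr_j(x)^{\nu+1},\qquad r_j:=(b_{j-1}-b_j-\gamma)_+ .
$$
This convex function vanishes at $\gamma\sum_j(n-j)u_j$, which has norm at most $R$. The linear part $B$ of the map $x\mapsto(b_{j-1}-b_j)_j$ has norm at most $2$. By H\"older's inequality, $D^\nu f$ is Lipschitz with constant $(\nu+1)!\,2^{\nu+1}L_\nu/500\le L_\nu$. Furthermore
$$
\nabla^2f=\frac{\nu(\nu+1)L_\nu}{500}B^\top\operatorname{diag}\big(r_j^{\nu-1}\big)B,
$$
and $\Vert(r_j)_j\Vert\le n\gamma+2R\le3R$ on $X_R$. This gives the two bounds on the Hessian.

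If $|b_j(x)|\le\gamma/2$ for all $j\ge t$, then only the first $t$ terms contribute to $\nabla f(x)$. Run the method against a modified oracle which keeps only these $t$ terms at iteration $t$. Regard the output as a query of iteration $T+1$. In this run, the queries of iteration $t$ depend only on $u_1,\ldots,u_{t-1}$ and the method's randomness. Conditionally on these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. For each such query $x$, the bound on spherical caps gives
$$
\prob\big(|b_j(x)|>\gamma/2\big)\le2\exp\left\{-\frac{(d-n)\gamma^2}{8D^2}\right\}\le\frac1{4n(N+1)}.
$$
With probability at least $3/4$ none of these events occurs. Then the modified run agrees with the true run, and $b_{T+1}(\widehat x)\le\gamma/2$. So the average of $r_1(\widehat x),\ldots,r_{T+1}(\widehat x)$ is at least $2\gamma$. By Jensen's inequality, $\sum_jr_j(\widehat x)^{\nu+1}\ge(T+1)(2\gamma)^{\nu+1}\ge n\gamma^{\nu+1}$. Averaging over the orthonormal system gives a fixed instance.
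\end{proof}

\subsection{Optimal iteration complexities}

\begin{corollary}\label{cor:table}
Consider the classes of Table \ref{table} under Assumptions \ref{as:sampling}--\ref{as:noise}. Fix $R$, $\sigma_*$, $\sigma_L>0$, and the positive constants that define the class. In each row, there is a method that solves every instance with $\Ot(\epsilon^{-2})$ calls and the listed number of iterations, up to a power of $\ln(d/\epsilon)$.

Conversely, every method that solves all instances with $\Ot(\epsilon^{-2})$ calls needs the listed number of iterations, up to a power of $\ln(d/\epsilon)$. In row 1 this holds in every dimension. In rows 2--5 it holds when $d$ is at least a fixed power of $1/\epsilon$. In rows 4--5 it concerns methods whose queries and output lie in a ball of fixed radius $D\ge2R$.
\end{corollary}
\begin{proof}
A bound on the operator norm gives $\Lambda(n)\asymp\min\{1,\sqrt{d/n}\}$. For quadratic and quasi-self-concordant objectives, $K$ is a constant. Theorems \ref{thm:upper} and \ref{thm:lower} with $N=\Ot(\epsilon^{-2})$ give row 1, because quadratics are quasi-self-concordant.

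Now let $a_k\asymp k^{-\alpha}$ for $k\le d$, where $\alpha=1/2$ for the Frobenius norm and $\alpha=1$ for the trace. Taking $k=\lfloor n^{1/(2\alpha+1)}\rfloor$ shows that $\Lambda(n)=\mathcal{O}(n^{-\alpha/(2\alpha+1)})$. This order is exact when $d\ge1+n^{1/(2\alpha+1)}$. With $N\asymp\epsilon^{-2}$, Theorem \ref{thm:upper} gives
$$
T=\mathcal{O}\big(K+K^{1/8}\epsilon^{-1/4}\big)\quad(\alpha=1/2),\qquad T=\mathcal{O}\big(K+K^{1/6}\epsilon^{-1/6}\big)\quad(\alpha=1).
$$
Constant $K$ gives the upper bounds in rows 2--3. By Lemma \ref{lem:K}, we may take $K\asymp\epsilon^{-1/5}$ in row 4 and $K\asymp\epsilon^{-2/7}$ in row 5. In both cases the second term is also of order $K$.

The lower bounds in rows 2--3 follow from Theorem \ref{thm:lower}. Its instances satisfy $\Vert A\Vert_F\le\sqrt m\,a_m$ and $\tr A\le ma_m$, so they belong to the respective classes. Those in rows 4--5 follow from Theorem \ref{thm:chain}, after decreasing $L_\nu$ by a constant factor if necessary.
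\end{proof}

\begin{remark}[The budget is near optimal]\label{rem:oracle}
If $a_1\ge4\mu$, consider the objectives $f_\pm(x):=2\mu(x_1\mp R)^2$. No point is an $\epsilon$-solution of both, so a method must distinguish them. With the Bernoulli oracle above and $\pi=\min\{1,16\mu^2/\sigma_L^2\}$, all answers are zero with probability at least $1-N\pi$. This forces $N\ge\sigma_L^2/(32\mu^2)$. With additive Gaussian noise of variance $\sigma_*^2$ in the first coordinate, Pinsker's inequality forces $N$ to be of order $\sigma_*^2/(\mu R)^2$. Hence order $N_*$ calls are needed in every class of Table \ref{table}, once $\epsilon$ is small.
\end{remark}

\begin{remark}[Comparison with exact gradients]
Take $\sigma_L=0$ and $N=T$ in Theorem \ref{thm:lower}. In high dimension, a method with one exact gradient per iteration needs order $\epsilon^{-2/5}$ iterations on quadratics of bounded Frobenius norm. It needs order $\epsilon^{-1/3}$ on quadratics of bounded trace. The entries in rows 2--5 are smaller than the corresponding one of these two orders. So, in these classes, the deterministic first-order rate is not the answer to (\textsf{Q}).
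\end{remark}

\begin{remark}[What is not settled]
We have matched Theorem \ref{thm:upper} for quadratic objectives with any envelope, and for the classes in Table \ref{table}. For large $K$ and slowly decaying spectra, we do not know whether $\Lambda(N/K)$ can be replaced by $\Lambda(N)$. The upper bound uses the mean-square Lipschitz condition \eqref{eq:noise}, and we do not claim it under a variance bound alone. The proof of Theorem \ref{thm:lower} uses heavy tails and fresh samples at each iteration. It does not cover oracles restricted to light tails, or methods that revisit old samples.
\end{remark}

\section*{Appendix: proofs of Lemmas \ref{lem:K} and \ref{lem:probe}}

\begin{proof}[Proof of Lemma \ref{lem:K}]
Let $v:=y-x$, so that $\Vert v\Vert\le RK^{-3/2}$.

(a) Gr\"onwall's inequality along the segment gives $\nabla^2f(y)\preceq e^{\mathsf{M}\Vert v\Vert}\nabla^2f(x)$, and $\mathsf{M}\Vert v\Vert\le1/2$.

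(b) Taylor's formula gives $\nabla^2f(x+v)+\nabla^2f(x-v)\preceq2\nabla^2f(x)+L_3\Vert v\Vert^2I$. Now use $\nabla^2f(x-v)\succeq0$ and $L_3R^2K^{-3}\le\mu K^2$.

(c) We have $\nabla^2f(y)\preceq\nabla^2f(x)+L_2\Vert v\Vert I$ and $L_2RK^{-3/2}\le\mu K^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:probe}]
Put $H:=\nabla^2f(y)$. By \eqref{eq:diff}, $\mathsf{D}(y,rv,\xi)/r\to\nabla^2F(y,\xi)v$ in $\mathsf{L}^2$ as $r\to0$. Hence $\esp\nabla^2F(y,\xi)=H$, and \eqref{eq:noise} gives $\Lnorm{(\nabla^2F(y,\xi)-H)v}\le\sigma_L\Vert v\Vert$. So the symmetric matrix $\mathcal{E}:=m^{-1}\sum_i\nabla^2F(y,\xi_i)-H$ satisfies $\Lnorm{\mathcal{E}v}\le\delta\Vert v\Vert/2$ for all $v$.

The error of the procedure is $e(v)=\mathcal{E}v+s(v)$. By \eqref{eq:diff}, the remainder satisfies
$$
\Lnorm{s(v)}\le L'h\Vert v\Vert\le\frac{\delta\Vert v\Vert}{2\sqrt d}.
$$
This proves Definition \ref{def:probe}(a). By symmetry, $\langle a,\mathcal{E}v\rangle=\langle\mathcal{E}a,v\rangle$. Therefore $\esp\langle a,e(v)\rangle^2\le\langle v,S_av\rangle$ with
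$$
S_a:=2\,\esp[\mathcal{E}aa^\top\mathcal{E}]+\frac{\delta^2\Vert a\Vert^2}{2d}I,
$$
and $\tr S_a=2\,\esp\Vert\mathcal{E}a\Vert^2+\delta^2\Vert a\Vert^2/2\le\delta^2\Vert a\Vert^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Agafonov} A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher and M. Tak\'a\v{c}, Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness, ICLR, 2024.

\bibitem{ASS} Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, \emph{Math. Program.} 178 (2019).

\bibitem{AL} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986).

\bibitem{Bach} F. Bach, Self-concordant analysis for logistic regression, \emph{Electron. J. Stat.} 4 (2010).

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT, 2020.

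\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, Optimal and adaptive Monteiro--Svaiter acceleration, NeurIPS, 2022.

\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, NeurIPS, 2020.

\bibitem{resque} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian, ReSQueing parallel and private stochastic convex optimization, arXiv:2301.00457.

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001.

\bibitem{DG} J. Diakonikolas and C. Guzm\'an, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.

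\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, \emph{J. Math. Phys.} 43 (2002).

\bibitem{PROMISE} Z. Frangella, P. Rathore, S. Zhao and M. Udell, PROMISE: preconditioned stochastic optimization methods by incorporating scalable curvature estimates, \emph{J. Mach. Learn. Res.} 25 (2024).

\bibitem{GKNS} A. Garg, R. Kothari, P. Netrapalli and S. Sherif, Near-optimal lower bounds for convex optimization for all orders of smoothness, NeurIPS, 2021.

\bibitem{GL13} S. Ghadimi and G. Lan, Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: shrinking procedures and optimal algorithms, \emph{SIAM J. Optim.} 23 (2013).

\bibitem{GL16} S. Ghadimi and G. Lan, Accelerated gradient methods for nonconvex nonlinear and stochastic programming, \emph{Math. Program.} 156 (2016).

\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, \emph{SIAM Rev.} 53 (2011).

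\bibitem{HP} M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, NeurIPS, 2014.

\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan and T. Li, Accelerated stochastic approximation with state-dependent noise, arXiv:2307.01497.

\bibitem{JiLan} Y. Ji and G. Lan, Stochastic auto-conditioned fast gradient methods with optimal rates, arXiv:2604.06525.

\bibitem{JT} A. Jofr\'e and P. Thompson, On variance reduction for stochastic smooth convex optimization with multiplicative noise, \emph{Math. Program.} 174 (2019); arXiv preprint, 2017.

\bibitem{KSJ} S. P. Karimireddy, S. U. Stich and M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413.

\bibitem{Lan} G. Lan, An optimal method for stochastic composite optimization, \emph{Math. Program.} 133 (2012).

\bibitem{Levy} K. Y. Levy, $\mu^2$-SGD: stable stochastic optimization via a double momentum mechanism, arXiv preprint, 2023.

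\bibitem{LZXYF} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv preprint, 2023.

\bibitem{LDG} A. Lobanov, D. Dvinskikh and A. Gasnikov, Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise, arXiv:2609.33415.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, \emph{SIAM J. Optim.} 23 (2013).

\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{Nesterov} Yu. Nesterov, Inexact high-order proximal-point methods with auxiliary search procedure, \emph{SIAM J. Optim.} 31 (2021).

\bibitem{SARAH} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}, SARAH: a novel method for machine learning problems using stochastic recursive gradient, ICML, 2017.

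\bibitem{superfast} Optimal oracle complexity of superfast convex methods, arXiv:2612.25554.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

\bibitem{WS} B. Woodworth and N. Srebro, An even more optimal stochastic optimization algorithm: minibatching and interpolation learning, NeurIPS, 2021.

\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, NeurIPS, 2018.

\end{thebibliography}

\end{document}
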